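# Comparing the integer cost functions of two-terminal series-parallel networks

Claude

*Autonomous unpublished manuscript*

Call two networks equivalent if their cheapest integer flows have the same cost at every flow value. For two-terminal series-parallel networks with convex separable quadratic costs, we show that testing equivalence is coNP-complete, and we find the width and the depth at which the hardness begins. For convex polynomial costs of a fixed, very large degree, on arcs without capacity bounds, we show that the problem is undecidable, even on one fixed graph.

*Key words*: Parametric integer flows, convex costs, series-parallel graphs, undecidability.

## 1. Introduction

Suppose that a series-parallel network carries indivisible units and is attached, at its two terminals, to a larger system. When can it be exchanged for another network without affecting any optimal cost? The rest of the system sees only the cost of sending $q$ units from source to sink, so the question is whether two parametric cost functions coincide.

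By a *network* we mean a two-terminal series-parallel directed multigraph, built from single arcs by series and parallel compositions as in [15]. Each arc $e$ has a capacity $u_e\in\mathbb N\cup\{\infty\}$, where $\mathbb N=\{0,1,2,\dots\}$. Its cost $P_e$ is a polynomial with rational coefficients, convex on $[0,u_e]$, with $P_e(0)=0$. For $q\in\mathbb N$ define

$$
\begin{aligned}
\bar f(q)=\text{minimum}\quad&\sum_e P_e(x_e)\\
\text{subject to}\quad&x\text{ is a source-sink flow of value }q,\\
&0\le x_e\le u_e,\quad x_e\text{ integer},
\end{aligned}\tag{1.1}
$$

with $\bar f(q)=\infty$ if (1.1) is infeasible. Let $f(q)$ be the optimal value when integrality is dropped. Two networks are *equivalent* if they have the same function $\bar f$. A network is *quadratic* if every $P_e$ has degree at most two.

The real function $f$ is well understood. For quadratic networks with $m$ arcs, Tamir [15] proved that it has at most $2m$ breakpoints, and constructed it in strongly polynomial time. Two such functions can therefore be compared piece by piece. For polynomial costs $f$ is semialgebraic, so the comparison is decidable by Tarski's theorem. The linear case is treated in [2]. For general graphs see Klimm and Warode [10] and Cominetti, Dose and Scarsini [3].

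Single values of $\bar f$ are also easy. They are computable in polynomial time by the algorithm of Minoux [12], and in strongly polynomial time (with rounding allowed) in the quadratic case [15, 16]. About $\bar f$ as a whole much less is known. Tamir conjectured that, even for quadratic networks, it cannot be represented by polynomially many polynomial components of bounded degree. To our knowledge, the problem of comparing two such functions has not been considered.

To state our results, call a set of parallel arcs a *bundle*. Define the *width* of an arc to be one, the width of a series composition to be the larger of the two widths, and the width of a parallel composition to be their sum.

For quadratic networks, equivalence is in coNP. It is polynomial if both networks are bundles, and coNP-complete if both are series compositions of bundles. It is polynomial if both networks have width at most two, and coNP-complete for a network of width three against a single arc. It is also polynomial on every fixed graph.

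Our main result concerns higher degrees. There are a fixed graph and a fixed degree $d$ such that no algorithm decides whether two assignments of convex costs of degree at most $d$, with infinite capacities, are equivalent. It is also undecidable whether such a network has a unique optimal integer flow for every $q$. The value of $d$ that we obtain is enormous. For two bundles, equivalence is decidable in every degree.

Several earlier ideas enter the proofs. The encoding of truth assignments by residues is due to Stockmeyer and Meyer [14]. Eisenbrand and Rothvoß [5] proved the related fact that testing an inequality for a sum of floor functions is coNP-hard. Undecidability in integer programming goes back to Jeroslow [7], who uses nonconvex quadratic constraints. Leibman [9] observed that the vanishing of an expression built from polynomials and floors is undecidable; there too, several unknowns are packed into one integer by rounding. In (1.1), however, the costs are convex and separable, the only parameter is $q$, and all arithmetic must be carried out by series and parallel compositions.

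Section 2 describes $\bar f$ through its marginal costs and confirms Tamir's conjecture. Sections 3 and 4 treat quadratic and polynomial costs, respectively. Open problems are listed in Section 5.

## 2. Describing the discrete cost function by its marginal costs

The *marginal sequence* of a network is
$$X_n=\bar f(n+1)-\bar f(n),\qquad n=0,1,2,\dots,$$
where $n$ is less than the maximum flow value. Since $\bar f(0)=0$, two networks are equivalent if and only if they have the same marginal sequence.

The following rules are classical [6, 15].

- An arc has the nondecreasing marginal sequence $P_e(n+1)-P_e(n)$, $n<u_e$. For quadratic costs these sequences are exactly the nondecreasing arithmetic progressions.
- A series composition adds the two sequences term by term, up to the length of the shorter one.
- A parallel composition merges the two sequences into nondecreasing order.

By induction on the compositions, there are optimal integer flows $x^0,x^1,\dots$, of values $0,1,\dots$, such that each $x^{n+1}-x^n$ is the incidence vector of a source-sink path.

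**Example 2.1.** An arc with cost $\frac12z(z+1)$ has marginal sequence $1,2,3,\dots$. Arcs with costs $x^2$ and $y(y+1)$ have the odd and the even positive integers as their marginal sequences. Their bundle is therefore equivalent to the first arc, although the real functions differ. We will use the underlying identity
$$x^2+y(y+1)-\tfrac12(x+y)(x+y+1)=\tfrac12(x-y)(x-y-1).\tag{2.1}$$
Conversely, an arc with cost $z^2$ and a bundle with costs $2x^2$ and $2y^2$ have the same real function, but are not equivalent.

We next show that listing the pieces of $\bar f$ cannot yield an efficient comparison. Tamir reports this for quadratic components. The instance of [15, Remark 2.1] gives it for every degree, even when a component may be used on an arbitrary set of arguments.

**Proposition 2.2.** *Let $a,d\ge2$ be integers, and consider two parallel arcs with costs $x_1^2$ and $(a-1)x_2^2$ and capacities $a^2$. If each value $\bar f(q)$, $0\le q\le a^2$, is attained at $q$ by one of $r$ polynomials of degree at most $d$, then $r>(a-1)/(d+1)$.*

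**Proof.** Sending $j$ units on the second arc costs
$$Q_j(q)=(q-j)^2+(a-1)j^2=\tfrac{a-1}{a}\,q^2+a(j-q/a)^2 .$$
An integer $j$ nearest to $q/a$ is feasible, and hence optimal. Thus $\{0,\dots,a^2\}$ splits into $a+1$ intervals, each with at most $a+1$ points, on which $\bar f$ equals the distinct quadratics $Q_0,\dots,Q_a$.

A polynomial of degree at most $d$ is identical to at most one $Q_j$, and meets each of the others at most $d$ times. It therefore agrees with $\bar f$ in at most $(a+1)(d+1)$ of the $a^2+1$ points. □

The instance has size $O(\log a)$, so exponentially many components are needed.

## 3. Comparing quadratic networks

In this section all networks are quadratic. After scaling, we assume that all marginal costs are integers. Networks with different maximum flow values are inequivalent, so we also assume that these values agree. We write $X$ and $Y$ for the two marginal sequences.

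**Lemma 3.1.** *One can compute in polynomial time an integer $Q$ such that, if $X\ne Y$, then $X_n\ne Y_n$ for some $n\le Q$. In particular, equivalence is in coNP.*

**Proof.** An integer flow $x$ is optimal if and only if there are integer node potentials $\pi$ such that, for every arc $e=(v,w)$,
$$\pi_w-\pi_v\le P_e(x_e+1)-P_e(x_e)\quad\text{if }x_e<u_e,$$
$$\pi_w-\pi_v\ge P_e(x_e)-P_e(x_e-1)\quad\text{if }x_e>0.$$
Once we fix which capacity and nonnegativity bounds are attained, these conditions are linear in $(x,\pi)$.

Suppose that $X_n<Y_n$. Take optimal flows $x^n,x^{n+1}$ and $y^n,y^{n+1}$ in the two networks, each pair differing by a path. Fix the two paths and the bounds attained by the four flows. Then $X_n$ is an affine function of $x^n$, and $Y_n$ is an affine function of $y^n$.

The feasibility and optimality of the four flows, together with $X_n\le Y_n-1$, now form a linear system of polynomial size in integer variables, one of which is $n$. Every solution yields an index at which the sequences differ. A solvable system of this kind has a solution whose size is bounded by a fixed polynomial [13, Corollary 17.1b]. This gives $Q$. Membership in coNP follows because $\bar f$ can be evaluated in polynomial time. □

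If the sequences are finite, we reduce $Q$ so that it is at most their last index.

We will use a consequence of Barvinok's counting algorithm [1]: in fixed dimension, the sum of a given polynomial of fixed degree over the integer points of a rational polytope is computable in polynomial time [4].

**Theorem 3.2.** *Equivalence of two quadratic networks can be decided in polynomial time in each of the following cases.*

(a) *Both networks are bundles.*

(b) *Both are series compositions of networks having at most $k$ arcs each, where $k$ is fixed.*

(c) *Both have width at most two.*

**Proof.** (a) Compute $X_Q$ and $Y_Q$, and stop if they differ. Otherwise, the sequences agree up to index $Q$ if and only if they have the same multiset of entries smaller than $X_Q$. Each of these multisets is a union of finite arithmetic progressions, possibly constant, one for each arc.

Let $\mu(v)$ be the multiplicity of $v$ in the first multiset minus its multiplicity in the second. Expanding the square writes $\sum_v\mu(v)^2$ as a signed sum over ordered pairs of progressions. Each term counts the integer solutions of one linear equation in a two-dimensional box, and is computable by the Euclidean algorithm. The multisets agree if and only if the total is zero.

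(b) Say that a family of rational polyhedra *describes* a sequence if its integer points correspond one to one with the indices $n$, and the point corresponding to $n$ has $n$ and the $n$th entry as its first two coordinates. We claim that the marginal sequence of a network with at most $k$ arcs has such a description, in which the number and the dimensions of the polyhedra are bounded in terms of $k$.

For an arc this is immediate. For a series composition, combine the two descriptions with a common index and add the entries. For a parallel composition of sequences $A$ and $B$, break ties in favor of $A$. For each index $n$ there is then exactly one pair $(i,j)$ with $i+j=n$, and exactly one of the two alternatives

- $B_{j-1}<A_i\le B_j$, and the ent ry is $A_i$;
- $A_{i-1}\le B_j<A_i$, and the entry is $B_j$.

An inequality referring to an entry before the start or past the end of a sequence is omitted, and these boundary cases receive separate polyhedra. Since all entries are integers, strict inequalities can be replaced by weak ones. Substituting the descriptions of the at most three entries involved proves the claim.

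Now $X-Y$ is a signed sum of such sequences. Thus $\sum_{n\le Q}(X_n-Y_n)^2$ is a signed sum of polynomially many terms $\sum_{n\le Q}A_nB_n$. Each term is a sum of a quadratic over the integer points of boundedly many polyhedra of bounded dimension. All variables are indices at most $Q$ or entries with such indices, so we may add bounds of polynomial size and obtain polytopes. The sum is therefore computable in polynomial time, and we test whether it is zero.

(c) A network of width at most two is a series composition of arcs and of pairs of parallel paths. A path is equivalent to one arc, so (b) applies with $k=2$. □

We turn to the hardness results. First we show that periodic sequences can be produced in width two.

**Lemma 3.3.** *Let $\phi:\mathbb Z\to\mathbb Z$ have period $p\ge2$, and suppose that $|\phi(n)-\phi(n-1)|\le C$ for all $n$, where $C$ is an integer. For every integer $M\ge(p-1)C$, the sequence $Mn+\phi(n)$ is the marginal sequence of an uncapacitated quadratic network of width two with $2p+1$ arcs.*

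**Proof.** For $0\le s<p$ put $F^s_n=n-\lfloor(n+s)/p\rfloor$. This sequence starts at zero and increases by one at each step, except that it repeats its previous value when $p$ divides $n+s$. The repeated values are $(p-1)(i+1)-s$, $i\ge0$. Hence $F^s$ is the merge of two arithmetic progressions, and is realized by a bundle of two arcs.

Multiply the costs of this bundle by
$$w_s=C-\phi(-s)+\phi(-s-1)\ge0,$$
and put the $p$ bundles in series. Since $\sum_sw_s=pC$, the resulting sequence $S$ satisfies $S_0=0$ and
$$S_n-S_{n-1}=(p-1)C+\phi(n)-\phi(n-1).$$
Finally, add in series an arc with marginal sequence $(M-(p-1)C)n+\phi(0)$. □

By series composition, the lemma extends to sums of periodic functions.

Consider a 3-CNF formula with $K\ge1$ clauses. An integer $n$ defines the assignment in which the $i$th variable is true when the $i$th prime divides $n$. By the Chinese remainder theorem, every assignment arises from some $n\ge0$. Let $\phi_l(n)$ be 1 if clause $l$ is false under this assignment, and 0 otherwise. Then $\phi_l$ has a period $p_l\ge2$ that is a product of at most three of the primes, and so is polynomially bounded. Put
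$$\nu(n)=\phi_1(n)+\dots+\phi_K(n).$$
The formula is satisfiable if and only if $\nu(n)=0$ for some $n\ge0$.

**Theorem 3.4.** *It is strongly coNP-complete to decide whether an uncapacitated quadratic network of width three is equivalent to a given single arc.*

**Proof.** Choose an even $M>K$, polynomially bounded and large enough for Lemma 3.3 to give a network of width two with marginal sequence $Mn+\nu(n)$. Put it in parallel with an arc with marginal sequence $Mn+1$. The merge $W$ satisfies
$$W_{2n}=Mn+\min\{1,\nu(n)\},\qquad W_{2n+1}=Mn+\max\{1,\nu(n)\}.$$

Define $\psi(2n)=1$ and $\psi(2n+1)=\nu(n)-M/2$. If $\nu(n)\ge1$, then $W_i-\psi(i)=Mi/2$ for $i=2n$ and for $i=2n+1$. If $\nu(n)=0$, the left side is smaller by one at $i=2n$, and larger by one at $i=2n+1$.

The function $\psi$ is a sum of $K+1$ periodic functions with polynomially bounded periods and values. We may therefore add in series a network of width two with marginal sequence $M'i-\psi(i)$, where $M'$ is polynomially bounded. With $\Lambda=M/2+M'$, the resulting network has width three and
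$$
\bar f(q)=\tfrac12\Lambda q(q-1)-
\begin{cases}1&\text{if }q=2n+1\text{ and }\nu(n)=0,\\0&\text{otherwise.}\end{cases}\tag{3.1}
$$
It is equivalent to the arc with cost $\frac12\Lambda z(z-1)$ if and only if the formula is unsatisfiable. All numbers in the construction are polynomially bounded. □

**Remark 3.5.** The function (3.1) agrees with a quadratic at every even $q$, so it is a polynomial only when the formula is unsatisfiable. It is thus coNP-hard to decide whether a single component suffices in a representation of the kind sought in [15].

The next construction cannot place a series composition inside a parallel one. It uses a polynomial identity instead.

**Theorem 3.6.** *It is coNP-complete to decide whether two series compositions of quadratic bundles are equivalent.*

**Proof.** Expand
$$\prod_{v=1}^K(w-z^v)=\sum_{j=0}^K\sum_{s=0}^{K^2}\gamma_{js}w^jz^s.$$
The integers $\gamma_{js}$ have absolute value at most $2^K$ and are computable in polynomial time.

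For each pair $(j,s)$ define a bundle $B_{js}$. For every clause $l$ and every $0\le r<p_l$, it contains
$$K+j\bigl(\phi_l(r)-\phi_l(r-1)\bigr)\ge0$$
uncapacitated arcs with marginal sequence $r,\ r+p_l,\ r+2p_l,\dots$. It also contains an arc of zero cost and capacity $s+j\nu(-1)$.

On the uncapacitated arcs, each value $t\in\mathbb N$ occurs $K^2+j(\nu(t)-\nu(t-1))$ times. The number of marginal costs of $B_{js}$ that are at most $t$ is therefore
$$N_{js}(t)=K^2(t+1)+s+j\nu(t).$$
Entry $n$ of the marginal sequence equals the number of $t\in\mathbb N$ with $N_{js}(t)\le n$. Its generating function is consequently $(1-z)^{-1}\sum_{t\ge0}z^{N_{js}(t)}$.

Multiply the costs of $B_{js}$ by $|\gamma_{js}|$. The first network is the series composition of the bundles with $\gamma_{js}>0$, and the second is that of the bundles with $\gamma_{js}<0$. Then
$$\sum_{n\ge0}(X_n-Y_n)z^n=\frac1{1-z}\sum_{t\ge0}z^{K^2(t+1)}\prod_{v=1}^K\bigl(z^{\nu(t)}-z^v\bigr).$$
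The product vanishes when $\nu(t)\ge1$, and has constant term 1 when $\nu(t)=0$. If the formula is unsatisfiable, the series is zero. Otherwise the least $t$ with $\nu(t)=0$ contributes a term that cannot cancel. □

## 4. Comparing networks with polynomial costs

Until Proposition 4.5, all capacities are infinite. We first reduce a termwise inequality between marginal sequences to an equivalence.

**Lemma 4.1.** *Let $G_X$ and $G_Y$ have marginal sequences $X$ and $Y$ satisfying*
$$\max\{X_n,Y_n\}<\min\{X_{n+1},Y_{n+1}\},\qquad n\ge0.\tag{4.1}$$
*One can construct two networks on the same graph, each consisting of $G_X$, $G_Y$ and three arcs with costs of degree at most two, such that for all $n\ge0$*
$$\bar f_2(2n)=\bar f_1(2n),\qquad \bar f_2(2n+1)-\bar f_1(2n+1)=\min\{1,\max\{0,X_n-Y_n\}\}.$$

**Proof.** Put an arc $e_1$ in series with $G_X$, and an arc $e_2$ in series with $G_Y$. Compose the results in parallel, and add an arc $e_3$ in series. In the first network $e_3$ has cost $\frac12z(z+1)$, while $e_1$ and $e_2$ have zero cost. In the second network $e_1$ and $e_2$ have costs $x^2$ and $y(y+1)$, while $e_3$ has zero cost.

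By (2.1), splitting the flow as $(x,y)$ costs $\frac12(x-y)(x-y-1)$ more in the second network than in the first. This penalty is zero for $x-y\in\{0,1\}$, one for $x-y=-1$, and at least one in all other cases.

Consider the first network. By (4.1), the split $(n,n)$ is optimal for $q=2n$, and it has no penalty. For $q=2n+1$, the split $(n+1,n)$ has no penalty and exceeds the optimum by $\max\{0,X_n-Y_n\}$. When this excess is positive, the split $(n,n+1)$ is optimal and has penalty one. The formula follows. □

The core of the proof is a pair of networks whose marginal costs evaluate a given polynomial in several variables. For a positive integer $t$ put
$$a_0(t)=t,\qquad a_j(t)=\bigl\lfloor\sqrt{a_{j-1}(t)}\bigr\rfloor=\bigl\lfloor t^{1/2^j}\bigr\rfloor ,\qquad j\ge1.$$
These numbers will appear, up to a shift, as flows on parallel arcs. An arc in series with a subset of the parallel arcs then carries a linear form in them. We will arrange that the order in which units enter the parallel arcs does not depend on the subset chosen. This allows the results for different subsets to be added in series.

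**Lemma 4.2.** *For all $k,h\ge1$ there is a series-parallel graph with the following property. Given $H\in\mathbb Z[a_0,\dots,a_k]$ of degree at most $h$, one can compute an integer $t_0$ and two assignments of convex polynomial costs, of degree at most $(h+3)2^k+1$, such that:*

(1) *The marginal sequences $X$ and $Y$ satisfy* (4.1).

(2) *There are distinct indices $n(t)$, one for each integer $t\ge t_0$, with*
$$Y_{n(t)}-X_{n(t)}=H(a_0(t),\dots,a_k(t)),$$
*and $Y_n>X_n$ for every other index $n$.*

(3) *Under each assignment, the optimal integer flow is unique for every flow value.*

**Proof.** *Decomposing $H$.* For $c\in\mathcal C=\{0,\dots,h\}^k$, put
$$\ell_c(a)=a_0+c_1a_1+\dots+c_ka_k.$$
For $0\le p\le h$, regard $\ell_c(a)^p$ as a polynomial in $c$. It has degree at most $h$ in each $c_j$. Its coefficients are nonzero multiples of all the monomials of degree $p$ in $a$. By interpolation on $\mathcal C$, each such monomial is a rational combination of the polynomials $\ell_c(a)^p$. We can therefore compute univariate rational polynomials $Z_c$, of degree at most $h$, with
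$$H(a)=\sum_{c\in\mathcal C}Z_c(\ell_c(a)).\tag{4.2}$$

Let $\zeta$ be the sum of the absolute values of all coefficients of all the $Z_c$. Set
$$R=kh+1,\qquad g=h+3,\qquad \Gamma=(2+\zeta)R^{h+1}.$$
Take an integer $b>2R\Gamma$, subject to one further lower bound given at the end of the proof. Put $b_j=b^{2^{k-j}}$ and $t_0=b_0$. Note that $b_j^{2^j}=t_0$ for every $j$.

*Clock arcs.* We use $R$ clock arcs, numbered $\rho=1,\dots,R$. There are $h$ arcs of each type $j=1,\dots,k$. The last arc, $\rho=R$, has type 0 and is called the *main* arc.

To unit $i=0,1,2,\dots$ of an arc $\rho$ of type $j$ we assign a *time* $\tau$ and a *date* $\theta$:
$$\tau=(b_j+i)^{2^j},\qquad \theta=\tau+\rho/R.$$
In the first cost assignment this unit has marginal cost $\theta^g$. In the second it has marginal cost $\theta^g$ if the arc is the main arc, and $\theta^g+\tau^{h+1}$ otherwise. These are polynomials in $i$.

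The dates of distinct units differ by at least $1/R$. List all units by increasing date, and write $\theta_0<\theta_1<\cdots$ for the dates. The main arc has one unit at each time $t\ge t_0$, and this is the last unit with that time. Let $n(t)$ be its position in the list. Up to and including this position, an arc of type $j$ has supplied exactly
$$a_j(t)-b_j+1\tag{4.3}$$
units.

For any two dates $\theta<\theta'$ we have $\theta'>b$, and hence
$$\theta'^{\,g}-\theta^g\ge(\theta'-\theta)\,\theta'^{\,g-1}\ge\theta'^{\,h+2}/R>2\Gamma\,\theta'^{\,h+1}.\tag{4.4}$$
Consequently, if each number $\theta^g$ is changed by at most $\Gamma\theta^{h+1}$, the numbers remain strictly ordered by date.

*Blocks.* For each $c\in\mathcal C$ we build a block from a fresh copy of the $R$ clock arcs. Its *inner bundle* consists of the main arc and the first $c_j$ arcs of each type $j$. We put a *reading arc* in series with the inner bundle. The remaining clock arcs are placed in parallel with the result.

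Let $s_c=b_0+\sum_{j\ge1}c_j(b_j-1)$, and call $s=s_c+i$ the *argument* of unit $i=0,1,2,\dots$ of the reading arc. This unit has marginal cost $s^{h+1}$ in the first assignment, and $s^{h+1}+Z_c(s)$ in the second.

By (4.4), the inner bundle takes its units in order of date under both assignments. By (4.3), when the main unit of time $t$ passes through the reading arc, its argument is
$$s_c+(a_0(t)-b_0+1)+\sum_{j\ge1}c_j(a_j(t)-b_j+1)-1=\ell_c(a(t)).\tag{4.5}$$
It follows that every inner unit of time $\tau$ has an argument $s$ with
$$1\le s\le\ell_c(a(\tau))\le R\tau.$$

Thus the marginal cost of any unit of the block, including its cost on the reading arc if it passes there, differs from $\theta^g$ by at most
$$\tau^{h+1}+(R\tau)^{h+1}+\zeta(R\tau)^h\le\Gamma\theta^{h+1}.\tag{4.6}$$
Applying (4.4) again, the whole block takes its units strictly in order of date. This holds for every $c$ and under both assignments.

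*The graph.* Compose the $L=|\mathcal C|$ blocks in series. The resulting graph depends only on $k$ and $h$. In every block, entry $n$ of the marginal sequence belongs to the unit of date $\theta_n$.

By (4.6), both $X_n$ and $Y_n$ lie within $L\Gamma\theta_n^{h+1}$ of $L\theta_n^g$. Together with (4.4), this proves (1). No merge has a tie, which proves (3).

In $Y_n-X_n$ the terms $\theta_n^g$ and $s^{h+1}$ cancel. The main arc lies in every inner bundle, so (4.5) and (4.2) give
$$Y_{n(t)}-X_{n(t)}=\sum_cZ_c(\ell_c(a(t)))=H(a(t)).$$
For a unit of time $\tau$ on any other clock arc,
$$Y_n-X_n\ge L\tau^{h+1}-\zeta(R\tau)^h>0,$$
since $\tau\ge b>\zeta R^h$. This proves (2).

*Convexity.* Each marginal sequence used above has the form $p(\beta+i)$ with $\beta\ge b$. Here $p$ belongs to a finite list of polynomials that does not depend on $b$. Each of them has a positive leading coefficient and degree between 2 and $g2^k$.

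Let $\Pi$ be a rational polynomial with $\Pi(x+1)-\Pi(x)=p(x)$. The corresponding arc cost is $\Pi(\beta+x)-\Pi(\beta)$, and its degree is at most $g2^k+1$. We take $b$ larger than all real roots of the finitely many polynomials $\Pi''$; such a bound is computable. Every cost is then convex on $[0,\infty)$. □

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form [11]. There is a polynomial $D\in\mathbb Z[z,y_1,\dots,y_k]$ for which no algorithm decides, given $z\in\mathbb N$, whether $D(z,y)=0$ has a solution $y\in\mathbb N^k$.

**Theorem 4.3.** *There are a two-terminal series-parallel graph $G$ and an integer $d$ for which the following problem is undecidable. Given two assignments of convex polynomial costs of degree at most $d$ to the arcs of $G$, with infinite capacities, decide whether the two networks are equivalent. This remains true when the assignments differ on only three arcs and $\bar f_2-\bar f_1$ takes only the values 0 and 1.*

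**Proof.** Given $z$, put
$$H(a_0,\dots,a_k)=D\bigl(z,\ a_0-a_1^2,\ a_1-a_2^2,\ \dots,\ a_{k-1}-a_k^2\bigr)^2-1.$$
Its degree is at most $h$, defined as four times the degree of $D$ in $y$. Apply Lemma 4.2 and then Lemma 4.1. The graph and the degree bound do not depend on $z$.

At integer points, $H$ equals $-1$ when $D$ vanishes and is nonnegative otherwise. Hence $\bar f_2(q)-\bar f_1(q)=1$ if $q=2n(t)+1$ for some $t\ge t_0$ with $H(a(t))=-1$. For all other $q$ the difference is zero.

If such a $t$ exists, then $y_j=a_{j-1}(t)-a_j(t)^2$ is a solution of $D(z,y)=0$ in $\mathbb N^k$.

Conversely, let $y\in\mathbb N^k$ be a solution. Choose an integer $a_k\ge\max\{t_0,y_1,\dots,y_k\}$, and define $a_{j-1}=a_j^2+y_j$ for $j=k,\dots,1$. Since $y_j\le a_j$, we have $a_j=\lfloor\sqrt{a_{j-1}}\rfloor$. Thus $t=a_0$ satisfies $t\ge t_0$ and $H(a(t))=-1$.

The networks are therefore equivalent if and only if $D(z,y)=0$ has no solution. □

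**Corollary 4.4.** *For some fixed series-parallel graph and some fixed degree bound, with infinite capacities, it is undecidable whether a given assignment of convex polynomial costs has a unique optimal integer flow for every $q$.*

**Proof.** Omit the term $-1$ from $H$, and compose in parallel the two networks of Lemma 4.2. By (1) and (3), some flow value has two optimal flows if and only if $X_n=Y_n$ for some $n$. By (2) and the proof of Theorem 4.3, this happens exactly when $D(z,y)=0$ is solvable. □

Series composition is essential to Theorem 4.3.

**Proposition 4.5.** *Equivalence of two bundles is decidable, for convex polynomial costs of any degree and for finite or infinite capacities.*

**Proof.** A bundle has an eventually constant infinite marginal sequence exactly when it contains an uncapacitated arc with linear cost. The initial part of the sequence is then computable, so this case is decidable. Assume that neither bundle has such an arc. Each marginal sequence then lists all marginal costs of all its arcs. We must decide whether the difference $\mu$ of the two multiplicity functions is zero. The capacitated arcs contribute only finitely many values.

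The other arcs have nonconstant polynomial marginal sequences. Put two such polynomials $p$ and $\tilde p$ in the same class if $\tilde p(x)=p(\alpha x+\beta)$ for rationals $\alpha>0$ and $\beta$. This can be tested, since the two leading coefficients determine $\alpha$ and $\beta$.

For a class with representative $p$, let $\omega(x)$ be the signed number of its arcs for which $x\in\alpha\mathbb N+\beta$. The class contributes multiplicity $\omega(x)$ at the value $p(x)$. All the functions $\omega$ are supported on a common lattice $M^{-1}\mathbb Z$, and are periodic beyond a computable point. If all of them are eventually zero, then $\mu$ is supported on a computable finite set, and we test it directly.

Otherwise we claim that $\mu\ne0$. Among the classes whose $\omega$ is not eventually zero, choose one, with representative $p$, of least degree. There are $\Omega(T)$ lattice points $x\le T$ with $\omega(x)\ne0$. If $\mu=0$, each sufficiently large such $x$ must satisfy $p(x)=\tilde p(\tilde x)$, where $\tilde p$ represents another of these classes and $\tilde x$ is a large positive lattice point.

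If $\deg\tilde p>\deg p$, this accounts for only $o(T)$ points $x$. If the degrees are equal, then $\tilde x=\alpha x+\beta+o(1)$ for constants $\alpha>0$ and $\beta\in\mathbb Q(\alpha)$. For irrational $\alpha$, equidistribution again leaves only $o(T)$ points. For rational $\alpha$, discreteness forces $\tilde x=\alpha x+\beta$ for large $x$. This can happen only finitely often, because the classes are distinct. The claim follows. □

## 5. Summary and concluding remarks

The real parametric cost functions of two quadratic series-parallel networks can be compared in strongly polynomial time. We have shown that comparing the discrete functions is coNP-complete, and that the hardness starts at width three and at series compositions of bundles. This extends Proposition 2.2 to representations of any form: unless P = NP, no representation of $\bar f$ can be both constructed and tested for equality in polynomial time.

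For polynomial costs and infinite capacities the corresponding statement is unconditional, and it excludes all computable representations with a decidable equality test. Since each value of $\bar f$ is computable, Theorem 4.3 also shows that the least $q$ distinguishing two inequivalent networks has no computable bound. This contrasts with Lemma 3.1. If all capacities are finite, only finitely many values of $q$ are feasible, and the problem is of course decidable.

The main open problem is the least degree at which undecidability occurs. Jones's universal equation of degree 4 in 58 unknowns [8] gives $d=19\cdot2^{58}+1$ in our construction. We do not know whether equivalence is decidable for the cubic costs discussed in [15, Section 4].

Two further questions remain. Theorem 3.6 uses a growing number of bundles, and we do not know the complexity of comparing series compositions of a fixed number of quadratic bundles. We also do not know whether, for polynomial costs, equivalence to a single arc is decidable.
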